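# Robust Maximum Sum-of-Splits Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract:** The split of a cluster, its smallest dissimilarity to the other entities, can be destroyed by one wrong dissimilarity. We replace it by the $r$-th smallest such dissimilarity, called the $r$-split. For $N$ entities, arbitrary dissimilarities and any $r<N$, we find $M$ disjoint clusters with maximum sum of $r$-splits, for all $M$, in $O(r^3N^3)$ time. The clusters need not cover the entities, and unclassified entities count as outside every cluster. The optimal clusters do not in general fit in a dendrogram. We prove that they can be chosen among fewer than $N^2$ subtrees of a single tree, for every split defined by a budget on additive, nondecreasing costs of pairs. If the clusters must form a partition, we obtain a fraction $1-1/M$ of the maximum sum of $r$-splits. No better fraction can be guaranteed in polynomial time when $r$ and $M$ are part of the input, unless $P=NP$.

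**Résumé:** Nous remplaçons l'écart d'une classe par la $r$-ième plus petite dissimilarité qui en sort. Un algorithme polynomial fournit $M$ classes disjointes, ne couvrant pas nécessairement tous les objets, qui maximisent la somme de ces écarts. Ces classes sont des sous-arbres d'un même arbre. Pour les partitions, on obtient le rapport $1-1/M$, optimal si $P\ne NP$ lorsque $r$ et $M$ font partie des données.

**Keywords:** Split; Robustness; Chaining; Extreme set; Subtree hypergraph; Complexity; Polynomial algorithm.

## 1. Introduction

Few clustering criteria can be optimized exactly for arbitrary dissimilarities and any number $M$ of clusters. Two of them are based on the *split* of a cluster, the least dissimilarity between one of its members and a non-member. Single linkage maximizes the smallest split of a partition (Delattre and Hansen 1980). Hansen, Jaumard and Frank (1989) maximize the sum of the splits in $\Theta(N^2)$ time, by proving that optimal clusters can be taken from the single-linkage dendrogram.

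Both criteria let one pair of entities decide whether a cluster is separated. This is the source of the chaining effect. Remedies include density thresholds (Wishart 1969, Chaudhuri and Dasgupta 2010), higher connectivity (Matula 1972), comparison of neighborhoods (Balcan, Liang and Gupta 2014) and linkage by a percentile of the dissimilarities (Amiri, Clarke, Clarke and Koepke 2015). Some of these methods have consistency or recovery guarantees. As far as we know, none has been shown to maximize an average separation over all choices of $M$ clusters. We ask whether exact optimization survives when separation is measured robustly.

It does, if entities may be left unclassified. Define the *$r$-split* of a cluster as the $r$-th smallest dissimilarity leaving it. We determine $M$ disjoint clusters with maximum sum of $r$-splits in time polynomial in $N$, whatever $r$ and $M$ may be. The same holds for any measure of separation obtained by giving each cluster the same budget of additive costs, provided this measure and the costs can be evaluated. Penalties or upper bounds on diameters and sizes may be added.

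The obstacle is that the dendrogram disappears. Already for $r=3$, the optimal clusters for two values of $M$ may overlap without being nested. No hierarchical method followed by pruning can then solve the problem. Our main theorem gives the structure which remains: the clusters that are better separated than all their parts are subtrees of one tree on the entities.

We also show two limits to this result. For partitions, our algorithm gives a fraction $1-1/M$ of the maximum sum of $r$-splits, and guaranteeing more for all $r$ and $M$ is *NP*-hard. If the $r$-th smallest dissimilarity is replaced by the mean of the $r$ smallest, the problem is *NP*-hard for a constant $r$, even when entities may be left unclassified.

Besides the paper of Hansen, Jaumard and Frank, the closest work concerns one fixed weighted graph. The sets with a smaller cut than all their parts are known as LS sets or extreme sets, and any two are nested or disjoint (Luccio and Sami 1969, Watanabe and Nakamura 1987). Nagamochi and Kamidoi (2007) use them to find disjoint sets of minimum total cut. Ito et al. (2003) and Bárász, Becker and Frank (2005) obtain families of subtrees from the cuts of one directed graph. In our problem each cluster is judged in a different graph, determined by its own level of separation. If unclassified entities were erased instead of being counted as outsiders, one would obtain the hard sum-min diversity problem (Bhaskara, Ghadiri, Mirrokni and Svensson 2016).

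Section 2 states the problem. Section 3 gives the basic inequalities and counts the relevant clusters. The tree is obtained in Section 4 and the algorithm in Section 5. Partitions and averaged splits are treated in Section 6, and Section 7 concludes.

## 2. Problem Statement

Let $O$ be a set of $N\ge2$ entities. Each pair $e$ of distinct entities, called an *edge*, has a dissimilarity $d_e\ge0$. The triangle inequality is not assumed. A *cluster* is a nonempty proper subset $C$ of $O$. Its *cocycle* $\omega(C)$ is the set of edges with exactly one end in $C$.

Give each edge a nondecreasing function $\varphi_e:\mathbb R\to[0,\infty)$, and fix a budget $b>0$. The *weight at level $t$* of a set $E$ of edges is $c_t(E)=\sum_{e\in E}\varphi_e(t)$. The *robust split* of $C$ is

$$s(C)=\min\{t:\ c_t(\omega(C))\ge b\}.$$

We assume that this minimum exists for every cluster. One may read $\varphi_e(t)$ as the cost of overlooking the pair $e$ when claiming separation beyond $t$. Three cases illustrate the definition.

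(a) Let $\varphi_e(t)=1$ if $d_e\le t$ and $0$ otherwise, and let $b=r$ be an integer with $1\le r\le N-1$. Then $s(C)$ is the $r$-split. It is the largest ordinary split that $C$ can be given by correcting $r-1$ dissimilarities.

(b) Let $\varphi_e(t)=\max(0,t-d_e)$. Then $s(C)$ is the largest ordinary split that $C$ can be given by increasing dissimilarities by a total of $b$.

(c) Let $\varphi_e(t)=w_e\exp(t)$ for similarities $w_e>0$. Then $s(C)$ is a decreasing function of the total similarity across $\omega(C)$.

A *packing* is a family of pairwise disjoint clusters. The *robust maximum sum-of-splits problem* is to determine, for $M=2,3,\ldots,N$, a packing $\{C_1,\ldots,C_M\}$ which maximizes $\sum_j s(C_j)$. Cocycles are always taken in the whole of $O$, so leaving an entity unclassified does not hide it.

We solve a more general problem. A *score* $g$, with values in $\mathbb R\cup\{-\infty\}$, is *admissible* if

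$$X\subseteq C\ \text{ and }\ s(X)\ge s(C)\quad\text{imply}\quad g(X)\ge g(C).$$

We maximize $\sum_j g(C_j)$. Any nondecreasing function of $s(C)$ is admissible. So is $s(C)-\lambda\,\mathrm{diam}(C)$ for $\lambda\ge0$, which combines separation with homogeneity. Upper bounds on size or diameter, and lower bounds on the split, are imposed by giving the score $-\infty$ to the clusters which violate them.

## 3. Properties of Robust Splits

Call a cluster $C$ *$t$-isolated* if $s(C)>t$ or, equivalently, if $c_t(\omega(C))<b$. Its complement is then $t$-isolated too, and both are isolated at every lower level. The first lemma is a standard uncrossing argument; part (b) is used by Lokshtanov and Marx (2013).

**Lemma 1** *(a) The inclusion-minimal $t$-isolated clusters are pairwise disjoint. (b) Any union of $t$-isolated clusters is a union of pairwise disjoint $t$-isolated clusters.*

*Proof.* Let $A$ and $B$ be $t$-isolated, neither containing the other. Comparing the contributions of each edge gives

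$$c_t(\omega(A\setminus B))+c_t(\omega(B\setminus A))\le c_t(\omega(A))+c_t(\omega(B))<2b .$$

So $A\setminus B$ or $B\setminus A$ is $t$-isolated, which proves (a). For (b), represent the union by $t$-isolated clusters of least total size. If two of them met, one could be deleted or replaced by its difference with the other. ∎

Let $\beta(X)$ be the largest split of a nonempty proper subset of the cluster $X$, with $\beta(X)=-\infty$ for singletons. Call $X$ *extreme* if $\beta(X)<s(X)$. By definition,

$$X\text{ is a minimal $t$-isolated cluster}\iff\beta(X)\le t<s(X).\tag{1}$$

Every cluster $C$ contains an extreme cluster $X$ with $s(X)\ge s(C)$: take a minimal nonempty subset whose split is at least $s(C)$.

For the ordinary split, the extreme clusters are the components, other than $O$, of the threshold graphs. These are the single-linkage clusters.

The next lemma shows that an extreme cluster is costly to break up, even at levels where it is no longer isolated.

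**Lemma 2** *Let an extreme cluster $X$ be partitioned into $m+1\ge2$ nonempty parts, and let $E$ be the set of edges joining different parts. Then $c_t(E)>mb/2$ for all $t\ge\beta(X)$.*

*Proof.* At level $\beta=\beta(X)$ the cocycle of each part weighs at least $b$. Adding these weights gives

$$2c_\beta(E)+c_\beta(\omega(X))\ge(m+1)b .$$

As $c_\beta(\omega(X))<b$, we have $c_\beta(E)>mb/2$. Weights do not decrease with the level. ∎

This allows us to compare clusters which are isolated at different levels.

**Lemma 3** *Let $X$ and $X'$ be extreme clusters and $t\ge\max(\beta(X),\beta(X'))$. Let $S_1,\ldots,S_m$, with $m\ge1$, be pairwise disjoint $t$-isolated clusters, each meeting both $X$ and $X'$. If their union $U$ contains $X\cap X'$, then it contains $X$ or $X'$.*

*Proof.* Suppose not. The sets $X\cap S_1,\ldots,X\cap S_m$ and $X\setminus U$ partition $X$ into $m+1$ nonempty parts. Let $E$ be the set of edges joining different parts, and define $E'$ in the same way for $X'$.

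Consider an edge of $E\cup E'$. If both its ends are in $U$, it belongs to two of the cocycles $\omega(S_j)$. Otherwise it has exactly one end outside $U$ and belongs to one such cocycle. In that case it is not in both $E$ and $E'$, for its outer end would lie in $X\cap X'\subseteq U$. Hence, by Lemma 2,

$$\sum_{j=1}^m c_t(\omega(S_j))\ \ge\ c_t(E)+c_t(E')\ >\ mb .$$

But each term on the left is less than $b$. ∎

We now count the extreme clusters. For $r$-splits we use the sparse subgraph given by successive spanning forests (see Nagamochi and Ibaraki 1992). Order the edges by dissimilarity, breaking ties once and for all. Let $F_i$ be the minimum spanning forest of the edges not in $F_1\cup\dots\cup F_{i-1}$, and let $F=F_1\cup\dots\cup F_r$.

If $e\in\omega(C)\setminus F$, each $F_i$ joins the ends of $e$ by a path of earlier edges, so $\omega(C)$ has at least $r$ edges before $e$. Thus *$F$ contains the first $r$ edges of every cocycle*, and $|F|\le r(N-1)$.

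**Theorem 1** *The number $K$ of extreme clusters is at most $N(N-1)$. For $r$-splits it is also at most $2r(N-1)$.*

*Proof.* An extreme cluster $Y$ which is not a singleton has a proper subset of split $\beta(Y)$. It therefore has an extreme proper subset $\pi(Y)$ of split $\beta(Y)$. If $\pi(Y)=\pi(Y')$, then $Y$ and $Y'$ meet and are minimal isolated clusters at the same level $s(\pi(Y))$. So $Y=Y'$ by Lemma 1(a).

Iterating the injective map $\pi$ leads from any extreme cluster to a singleton. The extreme clusters thus form $N$ chains, each with at most $N-1$ members.

For $r$-splits, charge each extreme cluster to the $r$-th edge $e$ of its cocycle, which lies in $F$. The clusters charged to $e$ all have split $d_e$, so they are pairwise disjoint by (1) and Lemma 1(a). Each contains an end of $e$, so there are at most two. ∎

## 4. A Property of Optimal Packings

We first show that no dendrogram can play the role it has for the ordinary split.

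**Example 1.** Let $r=3$. Take four blocks $A_1,\ldots,A_4$, each of four entities at mutual dissimilarity $0$. Three pairs between $A_1$ and $A_2$ have dissimilarities $0,2,2$, and so do three pairs between $A_3$ and $A_4$. Two pairs between $A_2$ and $A_3$ have dissimilarity $0$. All other dissimilarities equal $3$.

A cluster which divides a block has $3$-split $0$. Table 1 gives the other values, up to complementation.

**Table 1. The 3-splits in Example 1**

| Cluster | $A_1$ | $A_2$ | $A_3$ | $A_4$ | $A_1\cup A_2$ | $A_2\cup A_3$ | $A_1\cup A_3$ |
|---|---|---|---|---|---|---|---|
| 3-split | 2 | 0 | 0 | 2 | 3 | 2 | 0 |

The unique optimum for $M=2$ is $\{A_1\cup A_2,\ A_3\cup A_4\}$. The unique optimum for $M=3$ is $\{A_1,\ A_2\cup A_3,\ A_4\}$. Both are partitions, and no hierarchy contains the clusters of both.

**Example 2.** There may be far more extreme clusters than a dendrogram can hold. Take a path with edges $x_n,\ldots,x_1,x_0,y_1,\ldots,y_n$ in this order, so that $N=2n+2$. All other edges have weight $0$, and $b=2n$. Weights are $0$ at negative levels. At level $0$, edge $x_i$ weighs $n-i$ and each $y_j$ weighs $n$.

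At successive integer levels, for $i=1,\ldots,n$ in turn, raise $x_{i-1}$ to $b$ and then raise $y_1,\ldots,y_n$ by one unit, one at a time. Finally raise all edges of the path to $b$.

Just before $y_j$ is raised in round $i$, the edges $x_i$ and $y_j$ together weigh $b-1$. Any other pair among $x_i,\ldots,y_j$ weighs at least $b$. The entities between $x_i$ and $y_j$ therefore form an extreme cluster, and there are $n^2$ such clusters.

In both examples the extreme clusters are segments of a path. In general a tree suffices.

**Theorem 2** *For every robust split there is a tree $T$ with vertex set $O$ in which every extreme cluster induces a subtree. For every admissible score and every $M$, some optimal packing consists of extreme clusters, and hence of subtrees of $T$.*

*Proof.* The second assertion follows on replacing each cluster by an extreme subset whose split is no smaller.

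For the first we use a theorem of Duchet (1978), Flament (1978) and Slater (1978). A family of nonempty subsets of a finite set $O$ consists of subtrees of some tree on $O$ if and only if:

(i) every subfamily of pairwise intersecting sets has a common element; and

(ii) the intersection graph of the family has no chordless cycle of length at least four.

Suppose that (i) fails for the extreme clusters. Take a smallest subfamily $X_1,\ldots,X_k$ of pairwise intersecting clusters with no common entity. Then $k\ge3$, and none of them is a singleton. Number them so that $s(X_1)\le\dots\le s(X_k)$ and put $t=\max(\beta(X_1),\beta(X_2))$, so that $t<s(X_2)$. By minimality there are entities

$$a_1\in\bigcap_{j\ne1}X_j,\qquad a_2\in\bigcap_{j\ne2}X_j .$$

The complements $O\setminus X_3,\ldots,O\setminus X_k$ are $t$-isolated. Their union contains $X_1\cap X_2$ and avoids $a_1$ and $a_2$. By Lemma 1(b), this union can be divided into disjoint $t$-isolated clusters. Keep those which meet the nonempty set $X_1\cap X_2$. By Lemma 3 their union contains $X_1$ or $X_2$. This is impossible, since $a_2\in X_1$ and $a_1\in X_2$.

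Suppose next that (ii) fails. In a chordless cycle of length at least four, let $Y$ be a cluster of largest split. Its two neighbors $X$ and $X'$ are disjoint. Each of them meets a member of the cycle which is disjoint from $Y$, so neither is contained in $Y$ and neither is a singleton. But $Y$ is $t$-isolated for $t=\max(\beta(X),\beta(X'))$. This contradicts Lemma 3 with $m=1$ and $S_1=Y$. ∎

The tree and the extreme clusters depend neither on $M$ nor on the score.

## 5. The Extreme Clusters and an Algorithm

We raise the level while maintaining a set $R$ of *seeds* which meets every isolated cluster. Redundant seeds are discarded, as in greedy source location (see Arata, Iwata, Makino and Fujishige 2002).

For a nonempty set $Q$ and an entity $x\notin Q$, let $Z_t(x,Q)$ be the smallest set which minimizes $c_t(\omega(Z))$ subject to $x\in Z$ and $Z\cap Q=\emptyset$. It is the set reachable from $x$ in the residual network of a maximum flow from $x$ to $Q$.

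**Algorithm RMSS (Robust Maximum Sum-of-Splits)**

(1) *Initialization.* Set $R=O$ and $Y_x=\{x\}$ for all $x\in O$. Put the singletons in a list $L$.

(2) *Extreme clusters.* While $|R|\ge2$, do the following.

- (a) Choose $x\in R$ with $s(Y_x)$ minimum. Set $t=s(Y_x)$ and $Z=Z_t(x,R\setminus\{x\})$.
- (b) If $Z$ is not $t$-isolated, delete $x$ from $R$ and end this iteration.
- (c) Otherwise, call $w\in Z\setminus\{x\}$ a *candidate* if it is an end of an edge of $\omega(Z)$ of positive weight at level $t$ and has not been tested in this iteration. While there is a candidate $w$, test it: compute $Z'=Z_t(x,(O\setminus Z)\cup\{w\})$, and replace $Z$ by $Z'$ if $Z'$ is $t$-isolated.
- (d) Set $Y_x=Z$ and add $Z$ to $L$.

(3) *Tree.* Build a tree $T$ on $O$ in which all members of $L$ are subtrees, and choose a root.

(4) *Optimal packings.* Let $H(X)$ be the set of entities outside $X$ whose parent is in $X$. Let $L_v$ be the set of members of $L$ whose entity nearest to the root is $v$. From the leaves upward compute

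$$f_v(m)=\max\Big\{f_{H(\{v\})}(m),\ \max_{X\in L_v}\big[g(X)+f_{H(X)}(m-1)\big]\Big\},\tag{2}$$

where $f_H(m)$ is the maximum of $\sum_{u\in H}f_u(m_u)$ over nonnegative integers $m_u$ with sum $m$. Empty sums equal $0$ and empty maxima equal $-\infty$. Recover the packings from the root by following the maximizing choices.

In the next theorem, arithmetic operations and comparisons have unit cost.

**Theorem 3** *For every robust split and admissible score, algorithm RMSS finds optimal packings for all $M$. It uses $O(N^3)$ maximum flow computations, $O(N^2)$ evaluations of $s$ and $g$, and $O(N^4)$ other operations, including evaluations of the $\varphi_e$.*

*For the sum of $r$-splits, optimal packings of $2,3,\ldots,M$ clusters are found in time*

$$O\big(r^3N^2\min(N,r^2)+rN^2M\big).$$

*This is $O(r^3N^3)$ for all $M$ together, and $O(N^2)$ when $r$ and $M$ are fixed.*

*Proof.* We first establish the invariant of step (2). The levels $t$ of the successive iterations do not decrease, since a new $Y_x$ has split greater than $t$. The set $R$ meets every cluster isolated at the current level. Indeed, this holds initially and is preserved when the level rises. Moreover, $x$ is deleted only if no $t$-isolated cluster meets $R$ in $x$ alone.

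We next show that (c) ends with a minimal $t$-isolated cluster. A $t$-isolated cluster avoiding $R\setminus\{x\}$ contains a minimal one, which must contain $x$ by the invariant. By Lemma 1(a), this minimal cluster is always the same set $Y$. Hence $Y\subseteq Z$ throughout (c).

Suppose $Z\ne Y$. Then $Z\setminus Y$ avoids $R$, so

$$c_t(\omega(Z\setminus Y))\ge b>c_t(\omega(Y)).$$

Some edge of positive weight must therefore join an entity $w\in Z\setminus Y$ to $O\setminus Z$. A test of an entity outside $Y$ always succeeds, because $Y$ is feasible for it, and removes that entity from $Z$. So $w$ has not been tested and is a candidate. Thus (c) stops only when $Z=Y$, and by (1) all members of $L$ are extreme.

When a cluster becomes $Y_x$, it contains no other seed, so it is never assigned to another seed later. The successive clusters of one seed have strictly increasing splits. Each iteration therefore discards a different extreme cluster, and there are at most $K$ iterations.

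We then show that every extreme cluster $X$ is in $L$. Consider the state reached after all iterations of level less than $s(X)$. Choose a real $t<s(X)$ which is at least $\beta(X)$ and at least each of these levels. Both $X$ and $O\setminus X$ are $t$-isolated, so both meet $R$. Hence step (2) has not stopped, and its next level is at least $s(X)$. For $x\in R\cap X$ we have

$$\beta(Y_x)\le t<s(X)\le s(Y_x).$$

By (1), $X$ and $Y_x$ are minimal $t$-isolated clusters. They share $x$, so they are equal.

The tree of step (3) now exists by Theorem 2. It is a join tree of the dual hypergraph of $L$. Maximum cardinality search constructs a join tree, when one exists, in time linear in the size of the hypergraph (Tarjan and Yannakakis 1984). Here this time is $O(KN)$.

Let $T_v$ consist of $v$ and its descendants. We claim that $f_v(m)$ is the best score of $m$ disjoint members of $L$ contained in $T_v$. If none of them covers $v$, each lies in the subtree of one child of $v$, because it is connected. If $X$ covers $v$, then $X\in L_v$, and each of the others lies in one subtree $T_u$ with $u\in H(X)$. These subtrees are disjoint from each other and from $X$, so the choices in them are independent. This proves the claim by induction from (2). By Theorem 2, the values at the root are optimal among all packings.

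It remains to count operations. An iteration of step (2) uses at most $N$ flows and $O(N^2)$ other operations. The table of $f_u$ has at most $|T_u|+1$ finite entries. Combining the tables of disjoint subtrees one at a time, up to $M$ clusters, thus takes $O(NM)$ operations. Step (4) takes $O(KNM)$ in all. The general bounds follow from $K<N^2$.

For $r$-splits, first compute $F$ by $r$ runs of Prim's algorithm and sort it, in $O(rN^2)$ time. Setting $\varphi_e=0$ outside $F$ changes no split. Capacities are then $0$ or $1$ on $O(rN)$ edges. A flow computation may be stopped when its value reaches $r$, so it takes $O(r^2N)$ time.

Each successful test strictly increases $c_t(\omega(Z))$, since $Z$ was a smallest minimizer and $Z'$ is a proper subset containing $x$. There are thus at most $r$ successive sets $Z$, each with at most $r-1$ candidates. An iteration therefore uses at most $\min(N,r^2)$ flows. Evaluating a split takes $O(rN)$ time. The stated bound follows from $K\le2r(N-1)$. ∎

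In Example 1, three seeds remain after the iterations of level $0$, with clusters $A_1$, $A_2\cup A_3$ and $A_4$. Two remain after level $2$, with clusters $A_1\cup A_2$ and $A_3\cup A_4$. These five clusters and the singletons make up $L$. Any path through the four blocks in order serves as $T$. Single linkage, in contrast, fuses all sixteen entities at level $0$.

## 6. Partitions and Averaged Splits

We now require that every entity be classified.

**Theorem 4** *Consider the maximum sum of $r$-splits over partitions of $O$ into $M$ clusters.*

*(a) A partition with at least $1-1/M$ times this maximum can be found in the time given in Theorem 3. For $r=1$ it is optimal.*

*(b) Let $r$ and $M$ be part of the input. Unless $P=NP$, no polynomial algorithm obtains more than $1-1/M$ times the maximum on all instances where the maximum is positive.*

*(c) For fixed $r$ and $\varepsilon>0$, a fraction $1-\varepsilon$ of the maximum can be obtained in polynomial time, for every $M$.*

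*Proof.* (a) The value of an optimal packing is at least that of any partition. Add its unclassified entities to a cluster of smallest split. The other $M-1$ splits are unchanged and make up at least $1-1/M$ of the sum.

The cocycle of the enlarged cluster is contained in the union of the other cocycles. For $r=1$ its split therefore does not decrease.

(b) We adapt the usual reduction from the clique problem to cut problems (see Chandrasekaran and Wang 2023). Let $G$ be a graph with $n$ vertices and let $2\le k\le n$. Put

$$W=n^2,\qquad r=Wk-k(k-1)+1,\qquad M=k+1 .$$

Add a hub, joined to each vertex $v$ by $W-\deg(v)$ parallel edges. A set $S$ of vertices of $G$ which spans $e(S)$ edges is then left by $W|S|-2e(S)$ edges. Note that $W\le r-1$.

Replace each vertex, including the hub, by a block of $r+1$ entities at mutual dissimilarity $0$. Represent each edge by its own pair at dissimilarity $0$ between the corresponding blocks. All other dissimilarities equal $1$.

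Every $r$-split is $0$ or $1$, and a cluster which divides a block has $r$-split $0$. So a partition has value $M$ exactly when all its clusters are unions of blocks left by fewer than $r$ edges of the multigraph.

If $G$ has a clique of size $k$, its $k$ blocks and the remainder form such a partition. Conversely, given such a partition, let $S$ be the set of vertices outside the cluster of the hub. Then $|S|\ge k$ and

$$W|S|-2e(S)\le Wk-k(k-1).$$

Since $2e(S)<W$, this forces $|S|=k$, and then $S$ is a clique. Values are integers, so an algorithm exceeding the fraction $1-1/M$ returns the value $M$ exactly when $G$ has a clique of size $k$.

(c) If $M\ge1/\varepsilon$, use (a). Otherwise we find an optimal partition in time $N^{O(rM)}$.

Let $C_1,\ldots,C_M$ be optimal, with splits $t_1\ge\dots\ge t_M$. Let $E$ be the set of edges $e$ such that $e\in\omega(C_j)$ and $d_e<t_j$ for some $j$. Then $|E|\le M(r-1)$. Let $A_j$ consist of one entity of $C_j$ and all ends in $C_j$ of edges of $E$. Enumerate all possibilities for $E$, the $t_j$ and the $A_j$.

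For $j<M$, let $C'_j$ be the set reachable from $A_j$ by edges outside $E$ of dissimilarity less than $t_j$. Let $C'_M$ be the remainder. Keep the best partition obtained in this way.

For the correct choice, $C'_j\subseteq C_j$ when $j<M$. We thus obtain a partition in which the ends of the edges of $E$ are classified as before. Every edge of $\omega(C'_j)$ of dissimilarity less than $t_j$ lies in $E$. For $j=M$ this holds because the edge is in some $\omega(C'_i)$ with $i<M$, and $t_M\le t_i$. Each such edge therefore lies in $\omega(C_j)$. There are fewer than $r$ of them, so $s(C'_j)\ge t_j$. ∎

Another natural way to make the split robust is to average the $r$ smallest dissimilarities of the cocycle. Let $\sigma(C)$ denote their sum. This apparently small change makes the problem hard.

**Theorem 5** *For $r=149$, it is NP-hard to maximize $\sum_j\sigma(C_j)$ over packings of $M$ clusters, where $M$ is part of the input.*

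*Proof.* Deciding whether a graph of maximum degree three has an independent set of size $M\ge3$ is *NP*-complete (Garey, Johnson and Stockmeyer 1976). Color such a graph properly with colors $1,\ldots,4$ by the greedy method. Put

$$(z_1,z_2,z_3,z_4)=(1,8,36,148),\qquad t_i=1/(r-z_i),$$

so that $z_{i+1}=4(z_i+1)$.

Create a block $B_v$ for each vertex, a block $B_e$ for each edge, and one more block $B_0$. Each block has $r+1$ entities at mutual dissimilarity $0$. A *bundle of color $i$* is a set of $r$ pairs at dissimilarity $t_i$ between two blocks. A *zero pair* is a pair at dissimilarity $0$. Join the blocks as follows, using distinct pairs.

- For an edge $e=uv$ whose end $u$ has the smaller color $j$, join $B_e$ to $B_u$ by $z_j+1$ zero pairs, and to $B_v$ by a bundle of color $j$.
- For a vertex $v$ of color $i$, join $B_v$ to $B_0$ by a bundle of color $i$ and by $p_v$ zero pairs. Here $p_v=z_i-\sum(z_j+1)$, with one term for each neighbor of $v$ of color $j<i$.

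Thus $p_v\ge1$, and $p_v>z_{i-1}$ if $i>1$. All other dissimilarities equal $2$.

Let $Y_v$ be the union of $B_v$ and the blocks of the edges at $v$. If $v$ has color $i$, then $\omega(Y_v)$ has $z_i$ zero pairs, and its bundles all have color $i$. So $\sigma(Y_v)=1$.

We claim that $\sigma(C)<1$ unless $C$ or its complement is some $Y_v$. If $C$ divides a block, then $\sigma(C)=0$. Otherwise, by complementing, assume that $C$ avoids $B_0$. Let $z$ be the number of zero pairs in $\omega(C)$. We use the following observation: if $\omega(C)$ contains a bundle of color $j$ and $z>z_j$, then $\sigma(C)<1$.

If $C$ contains only edge blocks, the observation applies to the bundle of any one of them. So let $B_v\subseteq C$, where $v$ has color $i$. If $\omega(C)$ has a bundle of color $j<i$, then $z\ge p_v>z_j$ and the observation applies again.

In the remaining case, $C$ contains no vertex block of color less than $i$. It does contain the block of every edge from $v$ to a neighbor of smaller color. These edge blocks and $B_v$ already contribute $z_i$ zero pairs to $\omega(C)$, which also contains a bundle of color $i$. So $\sigma(C)\ge1$ requires that there be no further zero pair. This excludes every other vertex block, and then every block of an edge not incident with $v$. It also forces into $C$ the blocks of the remaining edges at $v$. Hence $C=Y_v$, proving the claim.

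A packing of value at least $M$ therefore consists of sets $Y_v$ and their complements. No complement can occur, since the other $M-1\ge2$ clusters would have to lie in a single $Y_v$. Finally, for distinct $u$ and $v$, the sets $Y_u$ and $Y_v$ are disjoint exactly when $u$ and $v$ are not adjacent. The value $M$ is thus attained if and only if the graph has an independent set of size $M$. ∎

## 7. Conclusions

Average separation can be maximized exactly without letting one pair of entities determine the separation of a cluster. For every split defined by a budget on additive costs, fewer than $N^2$ clusters need be considered, and all are subtrees of one tree. This yields optimal packings for every number of clusters and every admissible score. For $r=1$ these clusters are those of single linkage, and Theorem 4(a) recovers the optimum of Hansen, Jaumard and Frank (1989). For general $r$, requiring a partition loses at most a fraction $1/M$ of the sum, and a polynomial algorithm cannot always lose less unless $P=NP$.

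The robustness considered here concerns pairs, and one aberrant entity may spoil many pairs. Like the ordinary split, the $r$-split may also favor outlying singletons. Step (4) accepts any score, so a minimum cluster size can be imposed, but the result is then optimal only among packings of extreme clusters. We have not tested the algorithm on data. Two questions remain open: whether optimal partitions can be found in polynomial time for fixed $r\ge2$, and whether quadratic time suffices for the packings of all sizes when $r$ is fixed.
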